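# Output-feedback tubes with local memory for stochastic MPC of distributed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic MPC commonly assumes structured stabilizing gains and bounds the error covariance by local matrix inequalities. We examine both steps for linear networks with bidirectional links between coupled subsystems. Our main result is that every stabilizable and detectable network has a stabilizing linear time-invariant controller that communicates once per step, with neighbors only, and keeps at most $3n_i+4$ states at a subsystem of dimension $n_i$. This holds for every size, graph and coupling strength, although it does not bound the width of the tube. With several exchanges per step, three local vectors suffice to reproduce the central LQG covariance within $\epsilon$. The number of exchanges is polynomial in $\ln(1/\epsilon)$ and in a norm bound on the data and the Riccati solutions. In contrast, every sound local semialgebraic covariance certificate of fixed dimension and range is arbitrarily conservative on sufficiently long chains. A chain of three integrators illustrates the construction.

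## I. Introduction

Tube-based stochastic model predictive control (SMPC) splits the state into a nominal part, which is planned online, and an error, which is regulated by a fixed controller [2]. A probabilistic reachable set (PRS) of the error turns chance constraints into deterministic ones [3]. For a single plant both ingredients are available. A stabilizable and detectable plant of order $n$ has a stabilizing output-feedback controller of order $n$, and a Lyapunov equation gives the error covariance.

In a network, each subsystem should store an amount of data comparable to its own dimension. Mark and Liu [1] achieve this with local observers and neighbor-to-neighbor feedback. They assume that suitable gains exist, compute the PRS from local linear matrix inequalities (LMIs), and report an example in which the central PRS is about 36% smaller. This raises three questions. Does a tube controller with local memory always exist? Must it be worse than the central one? Can local inequalities certify a PRS with bounded conservatism?

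### Related work

Closed-loop chance constraint satisfaction with PRS was established in [3], [4] and carried over to networks in [5]. Structured gains are usually sought through sufficient LMIs [6], and several static design problems of this kind are NP-hard [7].

With unrestricted controller order, decentralized stabilization is governed by fixed modes [8]. The construction in [9] concentrates the dynamics in one station, whose order grows with the whole plant. The order has been spread over the stations for special interconnections [10] and for generic plants [11]. In [12], [13], stabilization over a linear communication network is tied to cut conditions that involve eigenvalue multiplicities. General distributed designs [14], [15] use estimators of the global state or a compensator of global order. We are not aware of an earlier bound on all local orders that is independent of the network size and holds for every stabilizable and detectable network.

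Localized system level synthesis [16] requires its locality constraints to be feasible. Truncated gains are nearly optimal on graphs of subexponential growth [17], using neighborhoods that grow with the required accuracy; see also [18]. The conservatism that limited information causes in distributed stability tests is studied in [19].

### Contribution

We answer the three questions for bidirectional communication.

1. Stabilizability and detectability suffice for a time-invariant controller of local order $3n_i+4$ with one exchange per step (Theorem 1). If the eigenvalues are geometrically simple, $n_i+4$ states suffice, whereas $n_i$ states do not in general.
2. If the central LQG design obeys a norm bound, its covariance can be approached with three local vectors and a number of exchanges that depends only on that bound and the accuracy (Theorem 2).
3. No sound local semialgebraic certificate of fixed dimension and range has bounded conservatism (Theorem 3). This includes local LMIs.

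We borrow several tools. The reduction to a single loop by generic feedback goes back to [20], [9], and filter banks with fixed poles come from adaptive observers [21]. Theorem 2 combines the spectral projector approach to Riccati equations [22] with the register identity of Ben-Or and Cleve [23]. Theorem 3 adapts the cut-and-paste method for locally checkable proofs [24].

### Outline

Section II states the problem. Section III constructs the controllers, treats the PRS and assembles the MPC scheme. Section IV works out an example and Section V concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Notations

We write $\|S\|$ for the spectral norm, $S^*$ for the conjugate transpose, $[x]_j$ for an entry of a vector and $\ominus$ for the Pontryagin difference. The successor of $x$ is $x^+$. The variable $\lambda$ is the unit delay. "Almost every" refers to Lebesgue measure.

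### B. Problem description

Consider $M$ subsystems on a connected undirected graph, and let $\mathcal N_i$ consist of $i$ and its neighbors. The dynamics are

$$x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+w_i,\qquad y_i=\sum_{j\in\mathcal N_i}C_{ij}x_j+d_i,\tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$ and $n=\sum_i n_i$. The global matrices are $A,B,C$. Any block may vanish, so couplings may be one-way, and a subsystem may lack sensors or actuators.

The noises are mutually independent, zero-mean i.i.d. sequences with global covariances $\Sigma^W,\Sigma^D$. For polytopes $\mathbb X_i,\mathbb U_i$ and levels in $(0,1)$, we require

$$\Pr(x_i(k)\in\mathbb X_i)\ge p_{i,x},\qquad \Pr(u_i(k)\in\mathbb U_i)\ge p_{i,u}\qquad\forall k\ge0.\tag{2}$$

**Definition 1 (Structured controller).** A block matrix is *structured* if its $(i,j)$ block vanishes for $j\notin\mathcal N_i$. A *structured controller* with local orders $q_i$ is

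$$\xi^+=F\xi+Gy,\qquad u=H\xi,\qquad \xi_i\in\mathbb R^{q_i},\tag{3}$$

with real structured matrices $F,G,H$.

Such a controller needs one exchange of $(\xi_j,y_j)$ between neighbors per step. The tube controller of [1] is the special case $F=A+BK-LC$, $G=L$, $H=K$, with $q_i=n_i$ and block diagonal $L$. Instead of assuming that these gains exist, we assume only what a central design needs.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

Let $\Lambda$ be the set of eigenvalues of $A$ that are uncontrollable or unobservable. Assumption 1 says that $\Lambda$ lies in the open unit disk.

## III. Distributed output feedback SMPC with local memory

The controller has two layers. The first removes geometric multiplicities, so that a single feedback loop can move the spectrum. The second spreads the compensator for that loop over the network.

### A. Relay layer

Moving an eigenvalue of geometric multiplicity $m$ requires feedback of rank $m$, and $m$ may grow with the network. The next lemma shows that $n_i$ relay states per subsystem always provide enough capacity. The reason is that they can carry a copy of the adjoint plant.

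Let $r_i\in\mathbb R^{n_i}$, let $E$ be structured, and set

$$r^+=Er+C^\top y+\hat u,\qquad u=B^\top r,\qquad \hat y=r.\tag{4}$$

Since the graph is undirected, $C^\top$ is structured. Together, (1) and (4) form a plant with local inputs $\hat u_i$, local outputs $\hat y_i$ and matrices

$$\hat A=\begin{bmatrix}A&BB^\top\\ C^\top C&E\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\ I\end{bmatrix},\qquad \hat C=\begin{bmatrix}0&I\end{bmatrix}.\tag{5}$$

We call an eigenvalue of a plant *movable* if it is controllable, observable and geometrically simple.

**Lemma 1.** For almost every real structured $E$, all eigenvalues of (5) outside $\Lambda$ are movable.

*Proof.* First let $\mu\notin\Lambda$ be an eigenvalue of $A$, and put $S=\mu I-A$. Consider the complex structured matrix $E=\mu I+S^*$. A vector $(x,r)$ in the kernel of $\mu I-\hat A$ satisfies

$$Sx=BB^\top r,\qquad S^*r=-C^\top Cx.$$

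Hence $\|B^\top r\|^2=r^*Sx=-\|Cx\|^2$, and both sides vanish. It follows that $Sx=0$, $Cx=0$, $r^*S=0$ and $r^*B=0$. The Hautus test gives $x=r=0$.

Thus $\det(\mu I-\hat A)$ is a nonzero polynomial in the free entries of $E$, and it is nonzero for almost every real choice. There are finitely many such $\mu$. So for almost every $E$, all common eigenvalues of $A$ and $\hat A$ lie in $\Lambda$.

Now let $\mu$ not be an eigenvalue of $A$. A left or right eigenvector of $\hat A$ for $\mu$ has a nonzero $r$-component, so $\mu$ is controllable and observable in (5). It remains to exclude multiplicities.

Fix the off-diagonal entries of $E$ and denote its diagonal by $e\in\mathbb C^n$. By a Schur complement,

$$\dim\ker(\mu I-\hat A)=\dim\ker\big(W(\mu)-\operatorname{diag}(e)\big),$$

where $W$ is rational in $\mu$ and independent of $e$. For fixed $\mu$, the determinant of the matrix on the right is a nonzero polynomial that is affine in each entry of $e$. It is therefore square-free, so the set where it vanishes together with its gradient has dimension at most $n-2$. This set contains every $e$ for which the kernel has dimension at least two, because all minors of order $n-1$ then vanish.

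The pairs $(\mu,e)$ with such a kernel thus form a constructible set of dimension at most $n-1$. Its projection lies in a proper algebraic subset of $\mathbb C^n$, which meets $\mathbb R^n$ in a null set. Fubini's theorem completes the proof. ∎

### B. Distributed compensator

In this subsection, $(\hat A,\hat B,\hat C)$ is any plant of order $\hat n$ whose inputs $\hat u_i$ and outputs $\hat y_i$ are assigned to the subsystems.

Choose a spanning tree with root $o$. Let $\tau_i$, $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ be the depth, parent and children of $i$, and put $\tau=\max_i\tau_i$. Split $\{1,\dots,\hat n\}$ arbitrarily into sets $\mathcal L_i$, and fix distinct nonzero reals $a_1,\dots,a_{\hat n}$.

Subsystem $i$ keeps two scalars $s_i,c_i$ that are summed toward the root, a vector $\eta_i\in\mathbb R^2$ that is passed away from it, and scalar filter states $f_l$ for $l\in\mathcal L_i$:

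$$\begin{aligned}
s_i^+&=g_i^\top\hat y_i+\textstyle\sum_{j\in\mathrm{ch}(i)}s_j,\\
\eta_i^+&=\eta_{\mathrm{pa}(i)}\qquad(i\ne o),\\
f_l^+&=a_lf_l+\gamma_l\eta_i\qquad(l\in\mathcal L_i),\\
c_i^+&=\textstyle\sum_{j\in\mathrm{ch}(i)}c_j+\sum_{l\in\mathcal L_i}f_l+\gamma_i'\eta_i+\gamma_i''\eta_{\mathrm{pa}(i)},\\
\hat u_i&=h_i[\eta_i]_1 .
\end{aligned}\tag{6}$$

At the root, $\eta_o$ stands for $(c_o,s_o)^\top$ and the parent term is absent. The parameters are vectors $g_i,h_i$ and gains $\gamma_l,\gamma_i',\gamma_i''\in\mathbb R^{1\times2}$. The local order is at most $|\mathcal L_i|+4$, whatever the degree of $i$.

**Lemma 2.** For almost all $g_i,h_i$, there are gains such that every eigenvalue of the closed loop with (6) is zero or a non-movable eigenvalue of $\hat A$.

*Proof.* Open the loop by replacing the first entry of $\eta_o$ with an external signal $b$. Then $s_o=(\beta/\alpha)b$, where

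$$\alpha=\det(I-\lambda\hat A),\qquad \beta=\lambda^2g(\lambda)^\top\hat C\operatorname{adj}(I-\lambda\hat A)\hat B\,h(\lambda),$$

with $g(\lambda)=\operatorname{col}(\lambda^{\tau_i}g_i)$ and $h(\lambda)=\operatorname{col}(\lambda^{\tau_i}h_i)$. In particular, $\deg\beta\le\nu:=\hat n+2\tau+1$.

Let $\mu\ne0$ be a movable eigenvalue, with right and left eigenvectors $x_R,x_L$. The adjugate at $\lambda=1/\mu$ is a nonzero multiple of $x_Rx_L^\top$. Since $\hat Cx_R\neq0$ and $x_L^\top\hat B\ne0$, almost all $g_i,h_i$ give

$$\beta(1/\mu)\ne0\quad\text{for every movable eigenvalue }\mu\ne0.\tag{7}$$

Next consider the paths from $(b,s_o)$ to $c_o$. The gains $\gamma_i'$, $\gamma_i''$ and $\gamma_l$ multiply the transfer functions

$$\lambda^{2\tau_i+1},\qquad\lambda^{2\tau_i}\ \ (i\ne o),\qquad\theta_l=\frac{\lambda^{2\tau_i+2}}{1-a_l\lambda}\ \ (l\in\mathcal L_i).$$

Every depth from $0$ to $\tau$ occurs, so the monomials are exactly $\lambda,\dots,\lambda^{2\tau+1}$. The $\theta_l$ have distinct poles. Together they give $\nu$ linearly independent functions.

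Put $\Delta=\prod_l(1-a_l\lambda)$. All these functions lie in the $\nu$-dimensional space of fractions $\pi/\Delta$ with $\pi(0)=0$ and $\deg\pi\le\nu$, so they span it. The gains can therefore realize

$$c_o=(\pi_1b+\pi_2s_o)/\Delta$$

for any two such polynomials $\pi_1,\pi_2$.

The open-loop state matrix is block triangular. Its diagonal blocks are $\hat A$, the numbers $a_l$, and nilpotent blocks from the tree. Setting $b=c_o$ adds a rank-one matrix. By the matrix determinant lemma, the closed-loop matrix $\Psi$ satisfies

$$\det(I-\lambda\Psi)=\alpha\Delta\Big(1-\frac{\pi_1+\pi_2\beta/\alpha}{\Delta}\Big)=\alpha(\Delta-\pi_1)-\beta\pi_2.\tag{8}$$

Let $\chi=\gcd(\alpha,\beta)$, normalized by $\chi(0)=1$. Since $\alpha(0)=1$, it is also the greatest common divisor of $\alpha$ and $\lambda\beta$. The Euclidean algorithm gives

$$\alpha\phi_1-\lambda\beta\phi_2=\chi,\qquad\deg\phi_1\le\nu,\quad\deg\phi_2<\hat n,\tag{9}$$

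and necessarily $\phi_1(0)=1$. Choose $\pi_1=\Delta-\phi_1$ and $\pi_2=\lambda\phi_2$. Then (8) equals $\chi$. A nonzero eigenvalue $\mu$ of $\Psi$ thus satisfies $\alpha(1/\mu)=\beta(1/\mu)=0$. It is an eigenvalue of $\hat A$, and by (7) it is not movable. ∎

### C. Local controller order

**Theorem 1.** Let Assumption 1 hold for the network (1). There is a structured controller with

$$q_i\le3n_i+4\qquad\text{for all }i$$

whose closed-loop eigenvalues all lie in $\Lambda\cup\{0\}$. The closed loop is therefore stable, and it is nilpotent if the network is controllable and observable. If all eigenvalues of $A$ outside $\Lambda\cup\{0\}$ are geometrically simple, the same holds with $q_i\le n_i+4$.

*Proof.* Choose $E$ by Lemma 1. Apply Lemma 2 to (5), with $\hat n=2n$ and $|\mathcal L_i|=2n_i$. Equations (4) and (6) form a structured controller with at most $n_i+2n_i+4$ states at subsystem $i$, and the non-movable eigenvalues of (5) lie in $\Lambda$. For the last claim, apply Lemma 2 directly to $(A,B,C)$ with $|\mathcal L_i|=n_i$. ∎

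The design draws $E,g_i,h_i$ at random and then solves linear equations. It uses the global model offline, and it gives no bound on the resulting covariance.

**Remark 1.** If $C$ is block diagonal, apply the construction to $(A,I,C)$. Then

$$\hat x^+=A\hat x+Bu-H\xi,\qquad \xi^+=F\xi+G(y-C\hat x)$$

is a neighbor-to-neighbor observer with stable error dynamics and local order at most $4n_i+4$. It exists for every detectable network with block diagonal $C$.

The following limits are proved in the appendix.

**Proposition 1.**

(i) For any $n_1,\dots,n_M$, there is a controllable and observable chain, with a single geometrically simple eigenvalue, on which every stabilizing structured controller has $\sum_iq_i\ge n+M-3$. If $G$ is block diagonal, then $\sum_iq_i\ge n+M-2$.

(ii) If messages may travel only in the direction of the physical couplings, no bound on $q_i$ in terms of $n_i$ exists, even for strongly connected networks.

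Thus the architecture of [1] can fail for every $M\ge3$. For long chains, the bound $n_i+4$ is optimal up to about three states per subsystem.

### D. Recovering the central tube

Iterative distributed MPC uses many exchanges per step. We now allow the tube controller to do the same.

Let $Q,R,\Sigma^W,\Sigma^D$ be block diagonal and positive definite. The central LQG controller is

$$\xi^+=(A+BK-LC)\xi+Ly,\qquad u=K\xi,\tag{10}$$

with the LQR gain $K$ and the Kalman predictor gain $L$. Both are dense in general. By *data matrices* we mean the identity, $A,B,C$ and their transposes, and $Q,R,\Sigma^W,\Sigma^D$ and their inverses.

**Assumption 2.** The data matrices and the stabilizing solutions of both Riccati equations have norm at most $\kappa$, where $\kappa\ge2$.

Give subsystem $i$ three registers of length $\max(n_i,m_i,p_i)$. Stack them into global vectors $\rho_1,\rho_2,\rho_3$ and pad all blocks with zeros. An *exchange* executes

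$$\rho_a\leftarrow\rho_a+cS\rho_b,\qquad a\ne b,\tag{11}$$

for a real constant $c$ and a data matrix $S$. Subsystem $i$ needs only its block row of $S$ and one register of each neighbor.

A *program* is a list of exchanges and local operations that is repeated at each time step. The local operations are clearing or swapping registers, reading $y_i$ and applying $u_i$. The list is common to all subsystems, and we do not count it or its instruction counter as memory.

**Theorem 2.** For every $\kappa\ge2$ and $\epsilon\in(0,1/4]$, there is a program with $(\kappa\ln(1/\epsilon))^{O(1)}$ exchanges per step that has the following property. On every network satisfying Assumptions 1 and 2, the closed loop is stable, and the stationary covariance of $(x,u)$ is within $\epsilon$ in spectral norm of that under (10). The program depends only on $\kappa$ and $\epsilon$, and the exponent is an absolute constant.

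The proof is given in the appendix. It needs no growth condition on the graph, and no gain matrix is synthesized or stored.

### E. Probabilistic reachable sets

Let $z^+=Az+Bv$ be the nominal system, with $z(0)=x(0)$ known. Start either controller from zero, drive it with $y-Cz$, and add its output to $v$. The errors $\delta x=x-z$ and $\delta u=u-v$ then follow the closed loop above.

Their means vanish, and their covariances increase to stationary values $\Sigma^X,\Sigma^U$, with diagonal blocks $\Sigma_i^X,\Sigma_i^U$. By Chebyshev's inequality,

$$\mathcal R_i^X=\Big\{(\Sigma_i^X)^{1/2}a:\ \|a\|^2\le \frac{n_i}{1-p_{i,x}}\Big\}\tag{12}$$

contains $\delta x_i(k)$ with probability at least $p_{i,x}$ for every $k$. Define $\mathcal R_i^U$ in the same way.

One would like to bound $\Sigma_i^X$ by local inequalities. The LMI in [1, Eq. (11)] does not always give a valid bound, because it omits cross-covariances. Take zero gains, unit noise variances and

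$$x_1^+=w_1,\quad x_2^+=x_1+w_2,\quad x_3^+=x_1+w_3,\quad x_4^+=x_2+x_3+w_4.$$

That LMI accepts bounds arbitrarily close to $(1,2,2,5)$, while $x_4$ has stationary variance $7$. We show that every valid replacement is arbitrarily conservative. It suffices to consider stable uncontrolled chains $x^+=Ax+w$ with $n_i=3$ and $\Sigma^W=I$. Let $\sigma^2(A)$ be the stationary variance of $[x_M]_1$.

**Definition 2 (Local certificate).** A *local certificate* of dimension $D$ and range $J$ has variables $\ell_i\in\mathbb R^D$ and one test per subsystem. Test $i$ is a semialgebraic condition on the variables $\ell_j$ and the block rows $j$ of $A$ with $|j-i|\le J$. The certificate is *sound* if $[\ell_M]_1\ge\sigma^2(A)$ whenever $A$ is stable and all tests pass.

The tests may depend on $i$ and $M$, and they need not be convex. Each may contain any number of auxiliary variables of its own.

**Theorem 3.** Let $D,J\ge1$ and $M\ge4DJ+2J+2$, and fix a sound local certificate of dimension $D$ and range $J$. For every $c>0$ there is a stable chain with

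$$\sigma^2(A)\le3M\cdot16^{2DJ+1}$$

on which the tests cannot all pass with $[\ell_M]_1\le c$.

The proof is given in the appendix. The theorem does not exclude computing (12) by summing squared impulse responses. For a nilpotent closed loop, that sum is finite.

### F. MPC optimization problem

Let $\mathbb Z=\prod_i(\mathbb X_i\ominus\mathcal R_i^X)$ and $\mathbb V=\prod_i(\mathbb U_i\ominus\mathcal R_i^U)$. At time $k$, solve

$$\begin{aligned}
\min\ &\sum_{t=0}^{N-1}z(t|k)^\top Qz(t|k)+v(t|k)^\top Rv(t|k)\\
\text{s.t. }&z(t+1|k)=Az(t|k)+Bv(t|k),\\
&(z(t|k),v(t|k))\in\mathbb Z\times\mathbb V,\quad t=0,\dots,N-1,\\
&z(0|k)=z(k),\qquad z(N|k)=0,
\end{aligned}\tag{13}$$

and take the first optimal input as $v(k)$. This quadratic program couples neighbors only. As in [1], we assume that it is solved exactly. The nominal state follows its own dynamics, as in [4]; the reset to the state estimate used in [1] is not covered. Our memory and communication bounds concern the tube controller, not the solver.

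**Corollary 1.** Use the tube controller of Theorem 1 or Theorem 2, under the respective assumptions. If (13) is feasible at $k=0$, then it is feasible at all times and (2) holds in closed loop. The asymptotic average expected cost is $\operatorname{tr}(Q\Sigma^X)+\operatorname{tr}(R\Sigma^U)$.

*Proof.* The shifted solution, extended by a zero input, is feasible. Hence $z(k)\in\mathbb Z$ and $v(k)\in\mathbb V$, and (12) gives (2). The same candidate shows that the nominal stage costs are summable. The nominal trajectory is deterministic and the errors have zero mean, so the expected cost splits into a nominal part and an error part. The error part converges to the stated value. ∎

## IV. Numerical example

Consider three integrators on a path,

$$x_1^+=x_1+x_2,\qquad x_2^+=x_2+x_3,\qquad x_3^+=x_3+u_3,\qquad y_1=x_1+d_1.$$

This is the chain in the proof of Proposition 1(i), so no controller of the form used in [1] stabilizes it. All numbers below are exact.

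### Controller design

No relay layer is needed. Take subsystem 2 as the root and $g_1=h_3=1$. Then $\alpha=(1-\lambda)^3$ and $\beta=\lambda^6$. Equation (9) holds with $\chi=1$ and

$$\phi_1=1+3\lambda+6\lambda^2+10\lambda^3+15\lambda^4+21\lambda^5+28\lambda^6,\qquad \phi_2=-36+63\lambda-28\lambda^2.$$

Place filter $l$ at subsystem $l$, with $(a_1,a_2,a_3)=(1,\tfrac12,-1)$. Partial fractions give the following gains.

| | $\lambda$ | $\lambda^2$ | $\lambda^3$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|---|---|---|
| gain on $c_o$ | $-7/2$ | $-730/3$ | $-404/3$ | $-84$ | $2815/12$ | $-16/3$ |
| gain on $s_o$ | $-36$ | $124/3$ | $-130/3$ | $-1$ | $11/3$ | $127/3$ |

The local orders are $5,3,5$, and the closed loop is nilpotent.

### Performance

The response from $d_1$ to $x_1$ is $\lambda^7\phi_2$. The measurement variance is thus amplified by $36^2+63^2+28^2=6049$. A deadbeat tube can be wide, and initial feasibility of (13) is then a real restriction. If more exchanges are available, Theorem 2 gives a covariance arbitrarily close to the central one.

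## V. Conclusion

With bidirectional links, every network that can be stabilized centrally can be stabilized with one exchange per step and with local memory proportional to the local dimension. Under a norm bound, additional exchanges recover the central LQG covariance with three local vectors. Local semialgebraic certificates of fixed dimension and range, in contrast, cannot bound the variance within any fixed factor on all stable chains.

### Outlook

We do not know whether $n_i+O(1)$ states suffice when eigenvalues are geometrically multiple. The narrowest tube attainable with both local memory and one exchange per step is also open.

## Appendix

### A. Proof of Proposition 1

**Part 1: Chain of integrators.** Let $[x]_j^+=[x]_j+[x]_{j+1}$ for $j<n$, let $[x]_n^+=[x]_n+u_M$, and let $y_1=[x]_1$. There are no other inputs or outputs. Group consecutive states into subsystems on a path. In the forward shift $\zeta$, the transfer function is $(\zeta-1)^{-n}$.

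Write the controller's transfer function as $\psi_2/\psi_1$, where $\psi_1=\det(\zeta I-F)$. The closed-loop characteristic polynomial is $\psi=(\zeta-1)^n\psi_1-\psi_2$. If it is stable, the Gauss–Lucas theorem gives $\psi^{(n-1)}(1)\neq0$. Hence $\deg\psi_2\ge n-1$.

The $(M,1)$ block of $HF^tG$ vanishes when $t+2<M-1$. The controller thus has relative degree at least $M-2$, and at least $M-1$ if $G$ is block diagonal. Adding this to $\deg\psi_2$ gives both bounds on $\deg\psi_1=\sum_iq_i$.

**Part 2: One-way links.** Take $2m+1$ scalar subsystems with states $x_0$ and $x_j,x_j'$ for $j=1,\dots,m$:

$$x_j^+=2x_j+x_0+u_j,\qquad (x_j')^+=x_j,\qquad x_0^+=\textstyle\sum_jx_j'.$$

Only the states $x_j'$ are measured, each by its own subsystem. The network is strongly connected, and it is controllable and observable by the Hautus test.

Delete the $1+q_0$ plant and controller states of subsystem $0$ from the closed-loop matrix $\Psi$. What remains is a direct sum of $m$ pairs of subsystems. In each pair no measurement reaches the actuator, so each has the eigenvalue $2$. If $\Psi-2I$ is invertible, deleting $1+q_0$ rows and columns leaves nullity at most $1+q_0$. Hence $q_0\ge m-1$. ∎

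### B. Proof of Theorem 2

A *formula* is an expression built from real multiples of data matrices by binary sums, differences and products. We approximate $K$ and $L$ by shallow formulas and then evaluate these in three registers. All implied constants are absolute.

**Part 1: An expression for the Riccati solution.** Put $S=BR^{-1}B^\top$. The control Riccati solution satisfies $P=Q+A^\top PA_c$, where $A_c=(I+SP)^{-1}A=A+BK$. We have $\kappa^{-1}I\le P\le\kappa I$ and $A_c^\top PA_c\le P-Q\le(1-\kappa^{-2})P$. Therefore

$$\|A_c^t\|\le\kappa(1-\kappa^{-2})^{t/2}.\tag{14}$$

Also, $(I+SP)^{-1}=P^{-1}(P^{-1}+S)^{-1}$ has norm at most $\kappa^2$. Define

$$\mathcal E=\begin{bmatrix}I&S\\0&A^\top\end{bmatrix},\quad \mathcal F=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\quad W=\begin{bmatrix}I&0\\P&I\end{bmatrix},\quad U=\begin{bmatrix}I+SP&0\\A^\top P&I\end{bmatrix}.$$

Direct multiplication gives

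$$(\zeta\mathcal E-\mathcal F)W=U\begin{bmatrix}\zeta I-A_c&\zeta(I+SP)^{-1}S\\0&\zeta A_c^\top-I\end{bmatrix}.\tag{15}$$

By (14) and (15), the matrix $\zeta\mathcal E-\mathcal F$ and its inverse have norm $\kappa^{O(1)}$ on $|\zeta|=1$. Moreover, the Fourier coefficient of index $t$ of

$$\Phi(\zeta)=(\zeta\mathcal E-\mathcal F)^{-1}\zeta\mathcal E$$

has norm at most $\kappa^{O(1)}(1-\kappa^{-2})^{|t|/2}$.

The matrix $W^{-1}\Phi W$ is block upper triangular. Its diagonal blocks are $(I-A_c/\zeta)^{-1}$ and $-(I-\zeta A_c^\top)^{-1}\zeta A_c^\top$, whose means over the circle are $I$ and $0$. The mean of $\Phi$ therefore has two block rows $X,Y$ with

$$Y=PX,\qquad X\begin{bmatrix}I\\P\end{bmatrix}=I.$$

It follows that $XX^\top\ge(1+\kappa^2)^{-1}I$ and

$$P=YX^\top(XX^\top)^{-1},\qquad K=-(R+B^\top PB)^{-1}B^\top PA.\tag{16}$$

**Part 2: Approximation by formulas.** If $\|Z\|,\|Z^{-1}\|\le\vartheta$, then

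$$Z^{-1}=\vartheta^{-2}\sum_{t\ge0}(I-\vartheta^{-2}Z^*Z)^tZ^*,$$

and the matrix in parentheses has norm at most $1-\vartheta^{-4}$. With balanced sums and products, the first $T$ terms add depth $O(\log T)$ to formulas for $Z$ and $Z^*$. Transposing a formula preserves its depth. Complex $2\times2$ block matrices are handled through their eight real blocks, at a constant factor in depth.

Replace the mean of $\Phi$ by its average over the $T$-th roots of unity. Use the truncated series for the inverse in $\Phi$ and for the two inverses in (16), with a sufficiently large $\vartheta=\kappa^{O(1)}$. There are three successive inversions, and each amplifies sufficiently small errors by at most $\kappa^{O(1)}$.

Hence, for any fixed $c_1$, some $T=(\kappa\ln(1/\epsilon))^{O(1)}$ gives a formula $\tilde K$ of depth $O(\log T)$ with $\|\tilde K-K\|\le\epsilon\kappa^{-c_1}$. Its constants depend only on $\kappa$ and $\epsilon$. Duality gives such a formula $\tilde L$ for $L$.

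**Part 3: Evaluation in three registers.** Following [23], for a formula $f$ of depth $h$, the update $\rho_a\leftarrow\rho_a\pm f\rho_b$ takes at most $4^h$ exchanges and leaves the other registers unchanged. We use induction on $h$. Leaves are instances of (11), and sums and differences are executed term by term. For a product $fg$, let $\rho_c$ be the third register and execute

$$\rho_a\leftarrow\rho_a\mp f\rho_c,\quad \rho_c\leftarrow\rho_c+g\rho_b,\quad \rho_a\leftarrow\rho_a\pm f\rho_c,\quad \rho_c\leftarrow\rho_c-g\rho_b.$$

With the controller state in $\rho_1$, one time step is as follows.

1. Clear $\rho_2$, add $\tilde K\rho_1$ to it, and apply the result as $u$.
2. Read $y$ into $\rho_3$ and clear $\rho_2$.
3. Add $(A+B\tilde K-\tilde LC)\rho_1$ and $\tilde L\rho_3$ to $\rho_2$, then swap $\rho_1$ and $\rho_2$.

This implements (10) with gains $\tilde K,\tilde L$ in $T^{O(1)}$ exchanges.

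**Part 4: Covariance.** In the coordinates $(x-\xi,\xi)$, the closed-loop matrix $\Psi$ under (10) is block triangular with diagonal blocks $A-LC$ and $A+BK$. Both satisfy (14), so $\sum_t\|\Psi^t\|\le\kappa^{O(1)}$.

For large $c_1$, a Neumann series in the algebra of summable impulse responses shows that the perturbed loop is stable. It also shows that the response from the noises to $(x,u)$ changes by at most $\epsilon\kappa^{O(1)-c_1}$ in summed norm. The stationary covariance obeys a bound of the same form. A sufficiently large absolute $c_1$ completes the proof. ∎

### C. Proof of Theorem 3

We use three standard facts [25]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is continuous outside a semialgebraic subset of lower dimension. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

**Part 1: A family of chains.** Put $\nu=2DJ+1$, so that $M\ge2\nu+2J$. Let $\Omega$ be a product of $\nu$ pairwise disjoint open subintervals of $(-1,1)$. For $\omega\in\Omega$ and $\rho\in(0,1)$, define

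$$\chi_j^\omega=1-2\rho\omega_j\lambda+\rho^2\lambda^2.$$

Use subsystems of the form

$$x_i^+=\begin{bmatrix}-a_1&1&0\\-a_2&0&1\\0&0&0\end{bmatrix}x_i+\begin{bmatrix}b_1\\b_2\\b_3\end{bmatrix}[x_{i-1}]_1+w_i,$$

with $x_0=0$. The transfer function from $[x_{i-1}]_1$ to $[x_i]_1$ is $(b_1\lambda+b_2\lambda^2+b_3\lambda^3)/(1+a_1\lambda+a_2\lambda^2)$. The entries of $w_i$ enter with numerators $\lambda,\lambda^2,\lambda^3$.

Let $A(\omega,\omega',\rho)$ be the stable chain that consists, in order, of

- $\nu$ resonators $\lambda/\chi_j^\omega$,
- $2J$ unit delays, called the buffer,
- $\nu$ notches $\lambda\chi_j^{\omega'}$,
- further unit delays up to length $M$.

If $\omega=\omega'$, each of the $3M$ transfer functions from the noise to $[x_M]_1$ is a power of $\lambda$ times a product of at most $\nu$ factors $\chi_j^\omega$. Each factor has modulus at most $4$ on the unit circle. Thus $\sigma^2\le3M\cdot16^\nu$.

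**Part 2: Equal buffer variables.** Suppose that every chain $A(\omega,\omega,\rho)$ passes the tests with $[\ell_M]_1\le c$. Select such variables semialgebraically in $(\omega,\rho)$. The selection is continuous outside a semialgebraic set $Z\subset\Omega\times(0,1)$ of dimension at most $\nu$.

The set $\overline Z\cap(\Omega\times\{1\})$ has dimension less than $\nu$. Hence there are a closed ball $\mathcal B\subset\Omega$ of positive radius and $\rho_0<1$ such that the selection is continuous on $\mathcal B\times[\rho_0,1)$.

For each $\rho\in[\rho_0,1)$, the buffer variables define a continuous map from the $(\nu-1)$-sphere $\partial\mathcal B$ to $\mathbb R^{2DJ}=\mathbb R^{\nu-1}$. By the Borsuk–Ulam theorem, they coincide at two antipodal points $\omega_\rho,\omega'_\rho$.

**Part 3: Contradiction.** On $A(\omega_\rho,\omega'_\rho,\rho)$, use the variables selected for $\omega_\rho$ up to the end of the buffer. Use those selected for $\omega'_\rho$ from its beginning onward. They agree on the buffer. No test reaches both a resonator and a notch, so each test sees what it saw in one of the two accepted chains. Soundness gives

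$$c\ge\sigma^2\big(A(\omega_\rho,\omega_\rho',\rho)\big)\ge\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^\nu\left|\frac{\chi_j^{\omega'_\rho}(e^{\mathrm it})}{\chi_j^{\omega_\rho}(e^{\mathrm it})}\right|^2dt,$$

where the last bound keeps only the noise $[w_1]_1$.

Let $\rho\to1$ along a sequence on which $\omega_\rho\to\bar\omega$ and $\omega_\rho'\to\bar\omega'$. The limits are antipodal, so $\bar\omega_j\ne\bar\omega_j'$ for some $j$. Since the intervals are disjoint, $\bar\omega_j$ differs from every entry of $\bar\omega'$. The limiting integrand thus has a nonintegrable singularity at $\cos t=\bar\omega_j$. By Fatou's lemma the integrals tend to infinity, a contradiction. ∎
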